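# Local Sharp Minima Determine the Stable Error Bounds of Smooth Nonlinear Programs, Except at the Exponents 1 and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hölder error bound with exponent $p$ makes the $\ell_p$ penalty function exact. We study the converse for nonlinear programs with $C^\infty$ constraints. Exactness is assumed only at local sharp minima of smooth objectives. Both properties are required to be stable, that is, to persist near the reference point under all small smooth perturbations of the constraints. For $p=1/k$ we prove that the converse holds if $k=2$ or $k\ge4$, and that it fails in general if $k=1$ or $k=3$. No constraint qualification, analyticity or isolatedness is assumed. As a consequence, the best stable error bound exponent in $[0,1]$ is zero, a unit fraction, or a rational number in $(\frac14,\frac13)$. The last case occurs for the single constraint $-\|x\|^4\le0$ in dimension at least five. The positive results extend to constraints $c(x)\in K$ with $K$ closed and semialgebraic, and in this larger class every rational number in $(\frac14,\frac13)$ occurs.

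**Keywords:** local sharp minimum · exact penalization · Hölder error bound · stability · semialgebraic set

**AMS Classification** 49J53 · 90C31 · 14P10

## 1 Introduction

Exact penalty theorems are usually deduced from error bounds [6, 16]. For analytic constraints a Hölder error bound always holds [15], and its exponent gives an exact penalty function of lower order. Meng and Yang [17] showed that much less is needed at a local sharp minimum, where exactness is decided by a single cone of directions. We ask how much of the error bound can be recovered from local sharp minima alone.

Consider the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\in C:=\{x\in\mathbb R^n\mid c(x)\in K\},$$

where $c:\mathbb R^n\to\mathbb R^M$ is smooth, meaning $C^\infty$, and $K$ is closed and semialgebraic. The principal case is the nonlinear program (NLP), in which $K=\mathbb R^m_-\times\{0\}^q$. Semidefinite and complementarity constraints are covered too. The $\ell_p$ penalty function is

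$$f(x)+\mu S^p(x),\qquad S(x):=d_K(c(x)).\tag{1}$$

We use the Euclidean distance. The choice of norm affects none of the properties below.

A point $z\in C$ is a local sharp minimum of (P) if $f(x)\ge f(z)+\eta\|x-z\|$ for some $\eta>0$ and all $x\in C$ near $z$. For smooth $f$ this is equivalent [20] to

$$\langle\nabla f(z),w\rangle>0\quad\forall w\in T_C(z)\setminus\{0\},\tag{2}$$

where $T_C(z)$ is the tangent cone. The function (1) has an exact local sharp minimum at $z$ if it has an unconstrained local sharp minimum there for some $\mu>0$. By [17, Theorem 2.2], this is equivalent to

$$\langle\nabla f(z),w\rangle>0\quad\forall w\in\ker dS^p(z)\setminus\{0\}.\tag{3}$$

Here $w\in\ker dS^p(z)$ means that $S^p(z+t_jw_j)=o(t_j)$ for some $t_j\downarrow0$ and $w_j\to w$.

For $z\in C$ and an order $\alpha=1/p\ge1$, we compare three properties of the constraints.

- **EB($\alpha$):** there is $\tau>0$ such that $d_C(x)^\alpha\le\tau S(x)$ for all $x$ near $z$.
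- **LM($\alpha$):** whenever a smooth $f$ has a local minimum on $C$ at $z$, the function $f+\mu S^{1/\alpha}$ has a local minimum at $z$ for some $\mu>0$.
- **SM($\alpha$):** whenever a smooth $f$ has a local sharp minimum on $C$ at $z$, the $\ell_{1/\alpha}$ penalty function has an exact local sharp minimum at $z$.

Each property weakens as $\alpha$ grows, and

$$\mathrm{EB}(\alpha)\Longrightarrow\mathrm{LM}(\alpha)\Longrightarrow\mathrm{SM}(\alpha).\tag{4}$$

The first implication is the classical penalization principle. For the second, apply LM($\alpha$) to all small linear perturbations of $f$ and use (3).

For a fixed system, SM says little about EB. The constraint $x_1^{10}=0$ in $\mathbb R^2$ admits no sharp minimum, so SM(1) holds, although EB($\alpha$) fails for $\alpha<10$. However, the nearby constraint $x_1^{10}+\varepsilon x_2^2=0$ has a sharp minimum that requires $p\le\frac1{10}$. Is every failure of an error bound exposed in this way?

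Let $\mathcal P_N$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^M$ of degree at most $N$. The jet $j^N_zc\in\mathcal P_N$ is the Taylor polynomial of $c(z+\cdot)$ at $0$.

**Definition 1.1** *A property holds stably at $\bar x\in C$ if there are $N$ and a neighborhood $\mathcal U$ of $j^N_{\bar x}c$ such that it holds for every smooth $\tilde c$ at every $z$ with $\tilde c(z)\in K$ and $j^N_z\tilde c\in\mathcal U$. The stable orders $\alpha_{\rm sm}$ and $\alpha_{\rm eb}$ are the infima of those $\alpha\ge1$ for which SM($\alpha$), respectively EB($\alpha$), holds stably, with $\inf\emptyset=\infty$.*

By a cut-off argument, this is the same as requiring the property at all feasible points near $\bar x$, for all maps close to $c$ in the $C^\infty$ topology. The constants $\tau$ and $\mu$ need not be uniform.

We prove that stable SM($k$) and stable EB($k$) are equivalent for $k=2$ and for every integer $k\ge4$ (Theorem 3.1). For $k=3$, stable SM(3) still implies stable LM(3) (Theorem 3.2), but it does not imply stable EB(3) (Theorem 3.3). For (NLP) we conclude in Theorem 3.5 that exactly one of the following holds:

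(i) $\alpha_{\rm sm}=\alpha_{\rm eb}\in\{1,2,3,\dots\}\cup\{\infty\}$;

(ii) $\alpha_{\rm sm}=1$ and $\alpha_{\rm eb}=2$;

(iii) $\alpha_{\rm sm}=3$ and $\alpha_{\rm eb}$ is a rational number in $(3,4)$.

Each case occurs with one polynomial constraint. For general $K$, every rational number in $(3,4)$ occurs (Theorem 3.4).

The closest earlier result is [17, Theorem 3.1], which shows for (NLP) that SM($\alpha$) does not depend on $\alpha\in[1,2)$. That paper also derives SM(2) from a generalized Guignard constraint qualification, whose stable form we identify in Corollary 3.1. Sharp minima of $\ell_p$ penalty functions are studied further in [13]. Stability of linear error bounds goes back to Robinson [19]; see [12] for later work and [8, 9, 2] for point-based criteria. Optimality conditions without regularity are surveyed in [1], and the classical constraint qualifications are decided for generic four-parameter families in [10]. Kollár [11, Remark 5] observed that the known polynomials with large Łojasiewicz exponent at a strict minimum have critical points of type A. The cusps of Section 2 are modelled on such points.

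Several of our tools are borrowed. Correcting a map along a selected curve comes from the theory of sufficiency of jets [4, 14]. Our curves of least violation are analogues of the talwegs in [5], and Lemma 3.1 is a standard estimate of tame geometry [21].

Section 2 develops the perturbation tools. Section 3 applies them to $\ell_p$ penalty functions and error bounds, and Section 4 concludes.

We end this section with notation and background. From now on $\bar x=0$ and $j^N:=j^N_0$. We write $B_\delta$ for the closed ball of radius $\delta$ about $0$, and $a\lesssim b$ for $a\le\mathrm{const}\cdot b$. The feasible set and violation of another map $\tilde c$ are denoted by $C_{\tilde c}$ and $S_{\tilde c}$. The following facts can be found in [3, 7, 18].

**(S1)** Sets defined by first-order formulas with semialgebraic data are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections. Every point in the closure of a semialgebraic set is the limit of a semialgebraic curve in the set.

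**(S2)** A semialgebraic function of small $s>0$ is given by a convergent Puiseux series, which may be differentiated termwise. In a semialgebraic family, only finitely many leading exponents occur.

**(S3)** A semialgebraic map on an open set is analytic outside a semialgebraic set of smaller dimension. In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and of intervals on which the function is $C^1$ and monotone.

By (S2), a nonzero semialgebraic curve tending to $0$ can be parametrized so that $z(s)=sv+o(s)$, $z'(s)\to v$ and $\langle v,z(s)\rangle=s$, where $\|v\|=1$. We call such a curve *normalized*, and write $t(x):=\langle v,x\rangle$.

## 2 Cusps and Tight Corrections

We first describe the sharp minima that will serve as obstructions.

**Definition 2.1** *Let $l\ge3$ be an integer. A smooth map $c$ has a cusp of order $l$ at $z$ if there are smooth coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ centered at $z$, and $\eta,\beta>0$, such that*

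$$S(t,0)=O(|t|^l),\qquad S(t,y)\ge\eta\|y\|^2+\beta t^l+o(\|(t,y)\|^l).\tag{5}$$

*We denote by $\mathcal A_l\subset\mathcal P_l$ the closure of the set of $l$-jets of smooth maps at their cusps of order $l$.*

**Lemma 2.1** *If SM($\alpha$) holds stably at $0$ for some $\alpha<l$, then $j^lc\notin\mathcal A_l$.*

**Proof.** Consider a cusp $z$. By (5), feasible points $(t,y)\ne0$ that tend to $0$ satisfy $y=o(|t|)$ and, eventually, $t<0$. By (2), the function $f(x)=-\langle\nabla t(z),x-z\rangle$ has a local sharp minimum at $z$. But along $y=0$ we have $f+\mu S^{1/\alpha}=-t+o(|t|)$. Hence SM($\alpha$) fails at every cusp of order $l$.

Condition (5) depends only on the $l$-jet, because $d_K$ is 1-Lipschitz. So if $j^lc\in\mathcal A_l$, then $c+P$ has a cusp at $0$ for arbitrarily small $P\in\mathcal P_l$. □

The next notion produces cusps without any regularity of the constraints.

**Definition 2.2** *Let $V$ be a smooth submanifold through $z$. A smooth map $E$ into $\mathbb R^M$ is a tight correction of $c$ along $V$ at $z$ if $E(z)\ne0$ and, near $z$,*

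$$\|E(x)\|\le S(x)\ \text{ for all }x,\qquad c(x)-E(x)\in K\ \text{ for all }x\in V.$$

**Lemma 2.2** *Let $E$ be a tight correction of $c$ along $V$ at $z$, and let $R$ be smooth with $R(x)=O(\|x-z\|^l)$. Then $j^l_z(c-E+R)\in\mathcal A_l$ in each of the following cases:*

(a) *$l\ge3$, and $V$ is a regular curve $\gamma$ with $\gamma(0)=z$ and $\lim_{s\to0}s^{-l}\langle E(z),R(\gamma(s))\rangle>0$;*

(b) *$l\ge5$ and $\dim V=2$.*

**Proof.** Put $\lambda:=E/\|E\|$. For a smooth real function $\zeta$ with $\zeta(z)=0$, let $\tilde c:=c-E+R+\zeta\lambda$. Near $z$, the function $\rho:=\|E\|-\zeta$ is positive and bounded away from zero, and

$$\|\rho\lambda-R\|\le\rho-\langle\lambda,R\rangle+\frac{\|R\|^2}{2\rho}.$$

Since $S_{\tilde c}\ge S-\|\rho\lambda-R\|$ and $S\ge\|E\|$, we obtain the first of the estimates

$$S_{\tilde c}\ge\zeta+\langle\lambda,R\rangle-O(\|x-z\|^{2l}),\qquad S_{\tilde c}\le|\zeta|+\|R\|\ \text{ on }V.\tag{6}$$

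The second is immediate from Definition 2.2.

(a) Choose coordinates with $\gamma(t)=(t,0)$. Then, for some $\beta>0$,

$$\langle\lambda,R\rangle=\beta t^l+O(\|y\|\,\|x-z\|^{l-1})+O(\|x-z\|^{l+1}).\tag{7}$$

Take $\zeta=\eta\|y\|^2$. The middle term of (7) is at most $\frac\eta2\|y\|^2+O(\|x-z\|^{2l-2})$ in absolute value, and $2l-2>l$. So (6) shows that $\tilde c$ has a cusp of order $l$. Now let $\eta\downarrow0$.

(b) Choose coordinates $(t,b,y')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ centered at $z$, with $V=\{y'=0\}$. For $\Lambda\ge1$ put $y_1:=b-\Lambda t^2$ and $y:=(y_1,y')$. Then (7) holds with a real number $\beta$ that does not depend on $\Lambda$. Given $\eta>0$, choose $\Lambda$ with $\eta\Lambda+\beta>0$, and take

$$\zeta:=\eta\big[(b/\Lambda-t^2)^2+\|y'\|^2+t^{l-2}b\big]=\eta\big[\Lambda^{-2}y_1^2+\|y'\|^2+t^{l-2}y_1+\Lambda t^l\big].$$

We have $|t^{l-2}y_1|\le\frac12\Lambda^{-2}y_1^2+\frac12\Lambda^2t^{2l-4}$, and $2l-4>l$ because $l\ge5$. The curve $y=0$ lies in $V$. As in (a), it follows that $\tilde c$ has a cusp of order $l$. The first expression for $\zeta$ shows that $j^l_z(\zeta\lambda)=O(\eta)$ uniformly in $\Lambda\ge1$. Again let $\eta\downarrow0$. □

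Part (b) needs no sign condition, but it is not available for $l=4$. This is the origin of the exceptional exponent $\frac13$. Along a curve of least violation, the sign required in part (a) is automatic.

**Lemma 2.3** *Let $k\ge2$, and let $c$ and $\phi:\mathbb R^n\to\mathbb R$ be polynomial. Let $z(s)\to0$ be a semialgebraic curve such that $z(s)$ is a local minimizer of $S$ on $\{\phi=s\}$ and $0<S(z(s))=o(s^k)$. Then $j^{k+1}c\in\mathcal A_{k+1}$.*

**Proof.** Select semialgebraically a radius $\delta(s)>0$ of local minimality, and a vector $a(s)$ with $\|a(s)\|=S(z(s))$ and $c(z(s))-a(s)\in K$. These data are analytic for small $s>0$. The curve is regular because $\phi(z(s))=s$. Hence $E:=a\circ\phi$ is a tight correction along it at $z(\tau)$, for every small $\tau>0$.

By (S2), $a(s)=a_0s^\beta+o(s^\beta)$ with $a_0\ne0$ and $\beta>k$. Therefore $a^{(i)}(\tau)\to0$ for $i\le k$, and

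$$\langle a(\tau),a^{(k+1)}(\tau)\rangle\sim\beta(\beta-1)\cdots(\beta-k)\|a_0\|^2\tau^{2\beta-k-1}>0.$$

Let $P_\tau$ be the Taylor polynomial of $a$ at $\tau$ of degree $k$. Lemma 2.2(a), with $R=(a-P_\tau)\circ\phi$, gives $j^{k+1}_{z(\tau)}(c-P_\tau\circ\phi)\in\mathcal A_{k+1}$. Since $P_\tau\to0$, the claim follows. □

We now obtain a first error bound for arbitrary smooth data.

**Proposition 2.1** *Let $c$ be smooth with $c(0)\in K$.*

(a) *If $l\ge3$ and $j^lc\notin\mathcal A_l$, then*

$$\|x\|^{l-2}d_C(x)^2=o(S(x))\quad\text{as }x\to0,\ x\notin C.\tag{8}$$

(b) *If $j^3c\notin\mathcal A_3$, then EB(2) holds at $0$.*

**Proof.** Both parts rest on one construction. Let $l\ge2$ and $A>0$, and suppose that there are points $x\notin C$ arbitrarily close to $0$ with

$$S(x)\le A\|x\|^{l-2}d_C(x)^2.\tag{9}$$

*Step 1: reduction to semialgebraic data.* For such an $x$, put $\nu:=4A\|x\|^{l-2}$, and let $z$ minimize $S+\nu\|\cdot-x\|^2$. Then $\|z-x\|\le d_C(x)/2\le\|x\|/2$, so $z\notin C$. The quadratic polynomial

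$$\theta(u):=S(z)+\nu\big(\|z-x\|^2-\|u-x\|^2-\|u-z\|^2\big)$$

satisfies $\theta(z)=S(z)$ and $S(u)\ge\theta(u)+\nu\|u-z\|^2$.

Let $T:=j^lc$, and let $Q$ be the quadratic Taylor polynomial of $c-T$ at $z$. Then $T+Q=c+O(\|\cdot-z\|^3)$. Hence there are $\delta>0$ and a unit vector $\lambda$ such that

$$\begin{aligned}&\theta(z)>0,\qquad (T+Q)(z)-\theta(z)\lambda\in K,\\&S_{T+Q}(u)\ge\theta(u)\quad\text{if }\|u-z\|\le\delta,\\&|\theta(u)|\le L_1A\|z\|^l,\quad\|Q(u)\|\le L_2\|z\|^{l+1}\quad\text{if }\|u\|\le\|z\|.\end{aligned}\tag{10}$$

Here $L_1$ depends only on $l$, and $L_2$ only on $c$ and $l$. Conditions (10) are semialgebraic in $(z,\theta,Q,\lambda,\delta)$. By (S1), they are satisfied by a normalized curve $z(s)$ and semialgebraic data $\theta_s,Q_s,\lambda(s),\delta(s)$. Define

$$\hat c(x):=T(x)+Q_{t(x)}(x),\qquad E(x):=\theta_{t(x)}(x)\,\lambda(t(x)).$$

For small $\tau>0$, $E$ is a tight correction of $\hat c$ along this curve at $z(\tau)$.

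*Step 2: limits of jets.* By (10), the quadratic polynomials $u\mapsto s^{-l}\theta_s(su)$ have coefficients $O(A)$. By (S2) they converge to some $\bar\theta$, and $\lambda(s)$ converges to some $\bar\lambda$. Since $\theta_s(z(s))>0$, we have $\bar\theta(v)\ge0$. Thus

$$E_0(x):=t(x)^l\,\bar\theta(x/t(x))\,\bar\lambda$$

is a homogeneous polynomial map of degree $l$ with $\langle\bar\lambda,E_0(v)\rangle\ge0$. Moreover $\|E_0\|\le L_3A$, where $L_3$ does not depend on $A$.

If $b$ is a bounded semialgebraic function, then by (S2) the functions $t\mapsto b(\tau t)$ converge to a constant in $C^\infty[\frac12,2]$ as $\tau\downarrow0$. Consequently, in the $C^\infty$ topology near $x=v$,

$$\tau^{-l}E(\tau x)\to E_0(x),\qquad\tau^{-l}(\hat c-T)(\tau x)\to0.$$

In particular $D^iE(z(\tau))=\tau^{l-i}(D^iE_0(v)+o(1))$. It follows that

$$j^l_{z(\tau)}(\hat c-E)\to j^lc-E_0.\tag{11}$$

*Step 3: proof of (a).* If (8) fails, then (9) holds for some $A$. For $\varepsilon>0$ let

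$$R(x):=E_0(x-z(\tau))+\varepsilon\,t(x-z(\tau))^l\,\bar\lambda.$$

Since $z'(\tau)\to v$ and $\lambda(\tau)\to\bar\lambda$, Lemma 2.2(a) applies for small $\tau$. Letting first $\tau$ and then $\varepsilon$ tend to zero, we get $j^lc\in\mathcal A_l$ from (11).

*Step 4: proof of (b).* If EB(2) fails, then (9) holds with $l=2$ for every $A>0$. Choose a homogeneous cubic $R$ in $x-z(\tau)$ such that $\hat c-E+R$ has the same third derivatives at $z(\tau)$ as $c$ has at $0$. After an arbitrarily small change of $R$, the limit in Lemma 2.2(a), taken with order 3, is nonzero. As this order is odd, we can make the limit positive by reversing the curve if necessary. By (11), the distance from $j^3c$ to $\mathcal A_3$ is at most $L_3A$. Since $A$ is arbitrary, $j^3c\in\mathcal A_3$. □

Estimate (8) lets us replace $c$ by a Taylor polynomial.

**Lemma 2.4** *Let $k\ge3$ and $\alpha\in[k,k+1]$. Let $c_1,c_2$ have the same $(2k+2)$-jet at $0$, with $c_1(0)\in K$ and $j^{k+1}c_1\notin\mathcal A_{k+1}$. Then EB($\alpha$) holds at $0$ for $c_1$ if and only if it holds for $c_2$.*

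**Proof.** Write $C_i,S_i$ for the data of $c_i$. By symmetry it suffices to assume EB($\alpha$) for $c_2$. Let $x$ be near $0$ and $r:=d_{C_1}(x)$. If $r\le\|x\|^2$, then (8) gives $S_1(x)\ge r^{(k+3)/2}\ge r^\alpha$.

Suppose that $r>\|x\|^2$, and let $x'$ be a nearest point to $x$ in $C_2$. Then $\|x'\|\le2\|x\|$ and $S_1(x')=O(\|x'\|^{2k+3})$. So (8) gives $d_{C_1}(x')=o(\|x\|^2)=o(r)$. Hence

$$(1-o(1))r^\alpha\le\|x-x'\|^\alpha\le\tau S_2(x)\le\tau S_1(x)+O(\|x\|^{2k+3})=\tau S_1(x)+o(r^\alpha).\qquad\square$$

## 3 Applications to the ℓ_p Penalty Functions and Error Bounds

Throughout this section $0\in C$, and stability refers to this point.

### 3.1 The case of $p=\frac1k$ with $k=2$ or $k\ge4$

**Lemma 3.1** *Let $e_\tau$ be a semialgebraic family of bounded maps on an open square, and let $k\in\mathbb N$. There is $L$ such that, for every $\tau$, on a set of positive area, $e_\tau$ is analytic and its derivatives of order at most $k$ are bounded by $L\sup\|e_\tau\|$.*

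**Proof.** Let $G$ be a partial derivative, of order less than $k$, of a component of $e_\tau$. Applying (S3) on lines parallel to the axes gives

$$\int_{\{|G|\le A\}}|\partial_iG|\le L_0A,$$

with $L_0$ independent of $\tau$ and $A>0$. So the set where $|G|\le A$ and $|\partial_iG|>L_0A/\varepsilon$ has area at most $\varepsilon$. Take $\varepsilon$ small and use induction on the order. □

**Theorem 3.1** *Let $k=2$ or $k\ge4$ be an integer, and let $\alpha\in[k,k+1)$. The following properties are equivalent:*

(a) *SM($\alpha$) holds stably.*

(b) *$j^{k+1}c\notin\mathcal A_{k+1}$.*

(c) *LM($k$) holds stably.*

(d) *EB($k$) holds stably.*

**Proof.** By (4) and Lemma 2.1, (d)⇒(c)⇒(a)⇒(b). Since (b) is an open condition, it remains to show that (b) implies EB($k$) at $0$. For $k=2$ this is Proposition 2.1(b). Let $k\ge4$. By Lemma 2.4 we may assume that $c$ is polynomial.

Suppose that EB($k$) fails. Curve selection in $\{(x,\varepsilon)\mid S(x)<\varepsilon d_C(x)^k\}$ gives a normalized curve $x(s)$, with direction $v$, such that

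$$0<S(x(s))=o\big(d_C(x(s))^k\big).\tag{12}$$

By (S2), there is a rational $\beta>k$ with $S(x(s))\le s^\beta$ for small $s$. Let $W$ be the semialgebraic set of points $u$ that satisfy

$$0<\|u\|\le2t(u),\qquad0<S(u)\le t(u)^\beta,$$

and are local minimizers of $S$ on the hyperplane $\{t=t(u)\}$.

*Case 1: $0\in\operatorname{cl}W$.* Then $t(W)$ contains an interval $(0,s_0)$. Select $z(s)\in W$ semialgebraically with $t(z(s))=s$. Lemma 2.3, with $\phi=t$, contradicts (b).

*Case 2: $0\notin\operatorname{cl}W$.* We construct a tight correction along a surface. For small $\tau>0$ let $r:=d_C(x(\tau))\le\|x(\tau)\|$. For $(a,b)\in(\frac18,\frac14)^2$ consider the disc

$$D_{a,b}:=\{x(\tau)+r\xi\mid t(\xi)=a,\ \|\xi-av\|\le b\}.$$

It is disjoint from $C$. It contains $x(\tau+ra)$, because $x'(s)\to v$.

Select, semialgebraically in $(\tau,a,b)$, a minimizer $u=u_\tau(a,b)$ of $S$ on $D_{a,b}$, and a vector $e=e_\tau(a,b)$ with $\|e\|=S(u)$ and $c(u)-e\in K$. Since $d_C(x(\tau+ra))\le2r$, (12) gives

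$$0<\|e\|\le S(x(\tau+ra))\le\varepsilon(\tau)r^k,\qquad\text{where }\varepsilon(\tau)\to0.$$

We also have $S(u)\le t(u)^\beta$ and $\|u\|\le\frac32\|x(\tau)\|\le2t(u)$. Since $u\notin W$ for small $\tau$, the point $u$ must lie on the rim of the disc. In terms of the map

$$\Theta(\xi):=\big(t(\xi),\|\xi-t(\xi)v\|\big),$$

this says that $\Theta((u_\tau(a,b)-x(\tau))/r)=(a,b)$. So $u_\tau$ has a smooth left inverse, and it parametrizes a surface $V$ wherever it is smooth.

By Lemma 3.1 and (S3), there is a point $(a,b)$ at which $u_\tau$ and $e_\tau$ are analytic, and at which the derivatives of $e_\tau$ up to order $k$ are at most $L\varepsilon(\tau)r^k$. Put $z:=u_\tau(a,b)$ and

$$E(x):=e_\tau\big(\Theta((x-x(\tau))/r)\big).$$

Every $x$ near $z$ belongs to the disc with index $\Theta((x-x(\tau))/r)$. Therefore $\|E(x)\|\le S(x)$, and $E$ is a tight correction along $V$ at $z$.

The derivatives of $\Theta$ are bounded on $\Theta^{-1}([\frac18,\frac14]^2)$. Hence $\|D^iE(z)\|\lesssim\varepsilon(\tau)r^{k-i}$ for $i\le k$, and so $j^k_zE\to0$ as $\tau\downarrow0$. Apply Lemma 2.2(b) with $l=k+1\ge5$ and $R=E-(j^k_zE)(\cdot-z)$. It yields

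$$j^{k+1}_zc-j^k_zE\in\mathcal A_{k+1}.$$

Letting $\tau\downarrow0$ contradicts (b). □

**Remark 3.1** *By the proof of Lemma 2.1, it suffices to test (a) at the single point $0$, for linear objectives and small polynomial perturbations of degree at most $k+1$. Property (d) then holds at all nearby feasible points, for all smooth perturbations that are small in $C^{k+1}$.*

The generalized Guignard constraint qualification (g-GCQ) of [17] holds at $z$ if $T_C(z)$ and $\ker dS^{1/2}(z)$ have the same polar cone.

**Corollary 3.1** *For (NLP), the g-GCQ holds stably if and only if EB(2) holds stably.*

**Proof.** EB(2) gives $\ker dS^{1/2}(z)=T_C(z)$. Conversely, the g-GCQ implies SM(2) by [17, Theorem 3.4], so Theorem 3.1 applies. □

### 3.2 The case of $p=\frac13$

Here sharp minima still control exactness for all smooth objectives.

**Theorem 3.2** *Let $\alpha\in[3,4)$. The following properties are equivalent:*

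(a) *SM($\alpha$) holds stably.*

(b) *$j^4c\notin\mathcal A_4$.*

(c) *LM(3) holds stably.*

*They imply that $\max\{3,\alpha_{\rm eb}\}$ is a rational number smaller than 4.*

**Proof.** As before, (c)⇒(a)⇒(b), and it suffices to derive LM(3) at $0$ from (b). By (8), near $0$ we have

$$d_C(x)^4\le\|x\|^2d_C(x)^2\le S(x).\tag{13}$$

Let a smooth $f$ have a local minimum on $C$ at $0$, with $f(0)=0$. Then $-f\le Ld_C$ near $0$ for some $L$. If the $\ell_{1/3}$ penalty function is not exact, there are $x_j\to0$ with $s_j:=-f(x_j)>0$ and $S(x_j)=o(s_j^3)$. By (13), $\|x_j\|^2=o(s_j)$.

Put $T:=j^8c$ and $\phi:=-j^2f-\|\cdot\|^2$. Since $|S-S_T|=O(\|x\|^9)$, (13) gives a $\delta>0$ such that

$$\phi(x)+\tfrac12\|x\|^2\le LS_T(x)^{1/4}\quad\forall x\in B_\delta.\tag{14}$$

Moreover $\phi(x_j)\sim s_j$ and $S_T(x_j)=o(s_j^3)$.

For small $s>0$, the set $B_\delta\cap\{\phi=s\}$ is nonempty by the intermediate value theorem. Select semialgebraically a minimizer $z(s)$ of $S_T$ on it. Then $S_T(z(s))/s^3$ tends to zero along a sequence, and hence tends to zero by (S2). By (14), $S_T(z(s))>0$ and $z(s)\to0$. Lemma 2.3, applied to $T$, contradicts (b).

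For the last assertion, let $T\in\mathcal P_8$ with $T(0)\in K$, let $\delta>0$, and define

$$\omega_{T,\delta}(r):=\min\big(\{1\}\cup\{S_T(x)\mid x\in B_\delta,\ d_{C_T}(x)\ge r\}\big),\qquad r>0.$$

These functions are positive and form a semialgebraic family. By (S2), their leading exponents $\beta(T,\delta)$ range over a finite set of rationals. For $\alpha'\ge1$, EB($\alpha'$) holds for $T$ exactly when $\alpha'\ge\min_\delta\beta(T,\delta)$.

Assume that $j^4T\notin\mathcal A_4$, and choose $\delta$ so that (13) holds for $T$ on $B_\delta$. If $\beta(T,\delta)\ge4$, there are points $x_r\in B_\delta$ with $d_{C_T}(x_r)\ge r$ and $S_T(x_r)=O(r^4)$. By (13), $x_r\to0$. Since $\|x_r\|^2d_{C_T}(x_r)^2\ge r^4$, this contradicts (8). Hence $\beta(T,\delta)<4$.

By Lemma 2.4, there is thus a finite set $F\subset\mathbb Q\cap[3,4)$ with the following property. For every smooth $\tilde c$ with $\tilde c(0)\in K$ and $j^4\tilde c\notin\mathcal A_4$, the least $\alpha'\ge3$ for which EB($\alpha'$) holds exists and lies in $F$. It follows that $\max\{3,\alpha_{\rm eb}\}\in F$. □

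The error bound of order 3 can nevertheless be lost.

**Theorem 3.3** *Let $n\ge5$. For the constraint $-\|x\|^4\le0$ in $\mathbb R^n$,*

$$\alpha_{\rm sm}=3\qquad\text{and}\qquad3<\tfrac{52}{17}\le\alpha_{\rm eb}<4.$$

**Proof.** *Step 1: SM(3) holds stably.* Consider a constraint $g\le0$ with $g(0)\le0$ and homogeneous Taylor parts $G_i$. It suffices to prove SM(3) when $G_4$ is negative away from $0$. If $g(0)<0$ or $\nabla g(0)\ne0$, then EB(1) holds. Otherwise, by (2) and (3), it suffices to show that $\ker dS^{1/3}(0)\subset T_C(0)$.

Let $w\notin T_C(0)$, and suppose that $S(t_jw_j)=o(t_j^3)$ with $t_j\downarrow0$ and $w_j\to w$. We have $g(tw')>0$ for small $t>0$ and $w'$ near $w$. Hence $G_2\ge0$ near $w$. The inequality $G_2(w_j)+t_jG_3(w_j)\le o(t_j)$ now gives $G_2(w)=0$ and $G_3(w)\le0$. But then $g(tw)\le t^4G_4(w)+O(t^5)<0$, a contradiction.

Theorem 3.2 now gives $\alpha_{\rm eb}<4$.

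*Step 2: the lower bound.* Fix any $\varepsilon>0$, and let $g:=\varepsilon G-\|\cdot\|^4$, where

$$G(x):=x_1x_5^2-2x_5(3x_2x_4-x_3^2)+4x_4^3.$$

For small $s>0$ put $t:=\varepsilon s^{13}/8$ and

$$x(s):=t\,\big(1,\ s^2,\ s^3(1+s),\ s^4,\ 2s^6,\ 0,\dots,0\big).$$

Let $\|x-x(s)\|\le ts^4/2$, and write

$$(x_1,\dots,x_5)=t\,(y_1,\ s^2y_2,\ s^3y_3,\ s^4y_4,\ s^6y_5).$$

Then $G(x)=t^3s^{12}G(y)$, and

$$y_1=1+O(s^4),\quad y_2=1+O(s^2),\quad1+\tfrac s2\le y_3\le1+\tfrac{3s}2,\quad\tfrac12\le y_4\le\tfrac32.$$

The number $b:=3y_2y_4-y_3^2$ satisfies $0<b\le3y_4-1-s+O(s^2)$. Since $3y_4-1\ge\frac12$, we get $b^2\le(3y_4-1)^2-s+O(s^2)$. Now minimize over $y_5$ and use the identity $4y_4^3-(3y_4-1)^2=(y_4-1)^2(4y_4-1)$. This gives

$$G(y)\ge4y_4^3-b^2/y_1\ge(y_4-1)^2(4y_4-1)+s-O(s^2)\ge s/2.$$

As $\|x\|^4\le2t^4$, we obtain $g(x)\ge4t^4-2t^4>0$. Thus the distance from $x(s)$ to $\{g\le0\}$ is at least $ts^4/2=\varepsilon s^{17}/16$. On the other hand,

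$$g(x(s))\le\varepsilon t^3s^{12}(8s+4s^2)=O(s^{52}).$$

So EB($\alpha$) fails for $g$ at $0$ whenever $\alpha<52/17$. Since $\varepsilon$ is arbitrary, $\alpha_{\rm eb}\ge52/17$.

Finally, $\alpha_{\rm sm}<3$ would imply stable EB(2) by Theorem 3.1. Hence $\alpha_{\rm sm}=3$. □

For general $K$ we can determine all exceptional values. We need a planar lemma.

**Lemma 3.2** *Let $g$ be smooth near $0\in\mathbb R^2$, with $g(0)=0$ and with quartic Taylor part $G_4$ negative away from $0$. Then EB(3) holds at $0$ for the constraint $g\le0$.*

**Proof.** Otherwise there are $x_j\to0$ with $0<g(x_j)=\varepsilon_jr_j^3$, where $r_j=d_C(x_j)$ and $\varepsilon_j\to0$. Minimizing $S+4\varepsilon_jr_j\|\cdot-x_j\|^2$ gives points $z_j=(t_j,y_j)\to0$ such that $\rho_j:=d_C(z_j)\ge r_j/2$ and

$$0<g(z_j)=o(\rho_j^3),\qquad\nabla g(z_j)=o(\rho_j^2),\qquad\nabla^2g(z_j)\succeq-o(\rho_j)I.\tag{15}$$

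After a rotation and a passage to a subsequence, $z_j/\|z_j\|\to(1,0)$.

Since $\rho_j\le\|z_j\|$, (15) forces $G_1=0$ and $G_2=a_0y^2$ with $a_0\ge0$. It also forces the coefficient of $t^3$ to vanish. Hence $g(t_j,0)<0$ and $\rho_j\le|y_j|$. If $a_0=0$, then (15) further gives $G_3=a_1ty^2+a_2y^3$ with $a_1\ge0$.

If $a_0>0$, or if $a_0=0<a_1$, then $\partial_y^2g(t_j,\cdot)\gtrsim t_j$ between $0$ and $y_j$. This convex function changes sign at some $y_j^*$ in between. So $g(z_j)\gtrsim t_j|y_j-y_j^*|^2\gtrsim\rho_j^3$, contrary to (15).

If $a_0=a_1=0$, then $g(z_j)>0$ gives $a_2y_j^3\gtrsim t_j^4$. Hence $|\partial_yg(z_j)|=|3a_2y_j^2+O(t_j^3)|\gtrsim\rho_j^2$, again contrary to (15). □

**Theorem 3.4** *Let $\alpha\in(3,4)$ be rational, and let $c(x)=(x,0)$ for $x\in\mathbb R^2$. There is a closed semialgebraic set $K\subset\mathbb R^3$ for which $\alpha_{\rm eb}=\alpha$.*

**Proof.** Put $\gamma:=4/\alpha\in(1,\frac43)$. For $x=(t,y)$ with $t>0$, let

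$$\sigma:=yt^{-\gamma}-1,\qquad\varphi(t,y):=t^4\Phi(\sigma),\qquad\Phi(\sigma):=\sigma-A\sigma^2-B\sigma^4.$$

We choose $A$ and $B$ so that the quartic Taylor part of $\varphi$ at $(1,1)$ is negative away from $0$. Write $t=1+a$ and $y=1+\gamma a+b$. Then

$$\sigma=t^{-\gamma}\big(b-\tfrac12\gamma(\gamma-1)a^2+O(a^3)\big).$$

The quartic part of $t^4\sigma^2$ is therefore positive at $(a,b)=(\pm1,0)$, and that of $t^4\sigma^4$ is $b^4$. It suffices to take first $A$ and then $B$ large.

Let $U:=\{t>0,\ |\sigma|<\varepsilon\}$, with $\varepsilon$ so small that $\Phi'\ge\frac12$ on $[-\varepsilon,\varepsilon]$. We have

$$D^4\varphi(t,y)[(w_1,w_2)]^4=D^4\varphi(1,1+\sigma)[(w_1,t^{1-\gamma}w_2)]^4.$$

After decreasing $\varepsilon$, there is thus $\eta>0$ with $D^4\varphi[w]^4\le-\eta\|w\|^4$ on $\operatorname{cl}U\cap\{0<t\le1\}$. Define

$$K:=\mathbb R^3\setminus\{(x,u)\mid x\in U,\ u<\varphi(x)\}.$$

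At the points with $\sigma=\varepsilon/2$ we have $S=O(t^4)$ and $d_C\gtrsim t^\gamma$. Hence $\alpha_{\rm eb}\ge\alpha$.

Conversely, consider a small perturbation of $c$. After a smooth change of variables, it has the form $(x,P(x))$ near a feasible point $z$ close to $0$, with $j^4_zP$ small. Put $g:=\varphi-P$, and let $C,S$ refer to the perturbed map. The infeasible points are those $x\in U$ with $g(x)>0$. Since $\nabla\varphi$ is bounded on $U$ near $0$, they satisfy

$$S(x)\gtrsim\min\{d_{\mathbb R^2\setminus U}(x),\,g(x)\}.$$

As $d_C\le d_{\mathbb R^2\setminus U}$, it suffices to show that $g\gtrsim d_C^\alpha$ at infeasible points near $z$.

Let $z\ne0$. The claim is trivial unless $z\in\operatorname{cl}U$ and $g(z)=0$, and in that case it follows from Lemma 3.2.

Let $z=0$, and note that $d_C\lesssim t^\gamma$ on $U$. The monomials $t^iy^j$ with $i+j\le3$ have distinct weights $i+j\gamma\le3\gamma<4$. If $j^3P\ne0$, its monomial of least weight dominates $g$ on $U$, and so $|g|\gtrsim t^{3\gamma}\gtrsim d_C^3$. If $j^3P=0$, then $\partial_yg\gtrsim t^{4-\gamma}$ on $U$. Integrating along the infeasible vertical segment of length $d_C(x)$ below $x$ gives

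$$g(x)\gtrsim t^{4-\gamma}d_C(x)\gtrsim d_C(x)^{4/\gamma}.\qquad\square$$

### 3.3 The stable orders

For (NLP) we use Gfrerer's second-order criterion for metric subregularity; see [8], [9, Corollary 1] and [2, Proposition 2.7]. It states that if EB(1) fails at $0$, then there are nonzero vectors $w$ and $\rho$, with $\rho$ normal to $K$ at $c(0)$, such that

$$Dc(0)w\in T_K(c(0)),\qquad Dc(0)^T\rho=0,\qquad\langle\rho,D^2c(0)[w,w]\rangle\ge0.\tag{16}$$

**Theorem 3.5** *For (NLP), exactly one of the cases (i)–(iii) of Section 1 holds, and each occurs with a single polynomial constraint. For general closed semialgebraic $K$, case (i) or (iii) holds whenever $\alpha_{\rm eb}>2$. Over all problems (P), the values of $\alpha_{\rm eb}$ that are at least 2 are exactly*

$$\{2,3,4,\dots\}\cup\big(\mathbb Q\cap(3,4)\big)\cup\{\infty\}.$$

**Proof.** By (4), $\alpha_{\rm sm}\le\alpha_{\rm eb}$. If $\alpha_{\rm sm}=\infty$, then (i) holds. If $k\le\alpha_{\rm sm}<k+1$ for an integer $k\ge2$, then Theorems 3.1 and 3.2 give $\alpha_{\rm sm}=k$, and either (i) or (iii). If $\alpha_{\rm sm}<2$, then $\alpha_{\rm eb}\le2$ by Theorem 3.1.

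It remains to treat (NLP) with $\alpha_{\rm sm}<2$. Then $\alpha_{\rm sm}=1$ by [17, Theorem 3.1]. Suppose that EB($\alpha$) holds for some $\alpha<2$ throughout an open neighborhood $\mathcal U$ as in Definition 1.1. Suppose also that EB(1) fails at $0$ for a map $\tilde c$ with jet in $\mathcal U$.

Take $w,\rho$ from (16) for $\tilde c$, and put $\hat c:=\tilde c+\varepsilon\|\cdot\|^2\rho$ with small $\varepsilon>0$. The function $\langle\rho,\hat c\rangle$ is nonpositive on $C_{\hat c}$. It is positive at all small nonzero points of an open cone around $w$. So $d_{C_{\hat c}}(tw)\gtrsim t$, whereas $S_{\hat c}(tw)=O(t^2)$. This contradicts EB($\alpha$). Hence $\alpha_{\rm eb}\in\{1,2\}$, which gives (i) or (ii).

The constraints $x^k=0$ and $0=0$ in $\mathbb R$ realize all values in (i). For $x_1x_2=0$ in $\mathbb R^2$, EB(1) fails. Every feasible point near $0$ of a small perturbation is a regular point or a nondegenerate saddle. Its tangent cone contains a line, so SM(1) holds vacuously by (2). This realizes (ii). Theorems 3.3 and 3.4 give the remaining assertions. □

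## 4 Conclusions

For smooth nonlinear programs, the best stable penalty exponent at local sharp minima equals the best stable error bound exponent, unless the former is $1$ or $\frac13$. At the exponent $\frac13$, stable exactness at sharp minima extends to all local minima of smooth objectives. The error bound, however, may then require a rational exponent strictly between $\frac14$ and $\frac13$.

All such rationals occur when $K$ ranges over closed semialgebraic sets. We have not determined which of them occur for (NLP), nor the exact value in Theorem 3.3, nor whether its dimension five is the least possible.

## References

[1] A. V. Arutyunov. Smooth abnormal problems in extremum theory and analysis. *Russian Mathematical Surveys*, 67(3):403–457, 2012.

[2] M. Benko, M. Červinka, and T. Hoheisel. Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs. arXiv:1906.08337.

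[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[4] J. Bochnak and S. Łojasiewicz. A converse of the Kuiper–Kuo theorem. In *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics 192, pages 254–261. Springer, 1971.

[5] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362:3319–3363, 2010.

[6] J. V. Burke. An exact penalization viewpoint of constrained optimization. *SIAM Journal on Control and Optimization*, 29(4):968–998, 1991.

[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[8] H. Gfrerer. First order and second order characterizations of metric subregularity and calmness of constraint set mappings. *SIAM Journal on Optimization*, 21:1439–1474, 2011.

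[9] H. Gfrerer and D. Klatte. Lipschitz and Hölder stability of optimization problems and generalized equations. *Mathematical Programming*, 158:35–75, 2016.

[10] N. Hamada, K. Hayano, and H. Teramoto. Constraint qualification for generic parameter families of constraints in optimization. arXiv:2510.02381.

[11] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38:213–221, 1999.

[12] A. Y. Kruger, M. A. López, and M. A. Théra. Perturbation of error bounds. *Mathematical Programming*, 168:533–554, 2018.

[13] A. Y. Kruger, M. A. López, X. Q. Yang, and J. Zhu. Isolated calmness and sharp minima via Hölder graphical derivatives. arXiv:2106.08149.

[14] T.-C. Kuo. Characterizations of v-sufficiency of jets. *Topology*, 11:115–131, 1972.

[15] Z. Q. Luo and J. S. Pang. Error bounds for analytic systems and their applications. *Mathematical Programming*, 67:1–28, 1994.

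[16] Z. Q. Luo, J. S. Pang, and D. Ralph. *Mathematical Programs with Equilibrium Constraints*. Cambridge University Press, Cambridge, 1996.

[17] K. W. Meng and X. Q. Yang. Variational analysis on local sharp minima via exact penalization. *Set-Valued and Variational Analysis*, 24, 2016.

[18] C. Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68:79–94, 1994.

[19] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13:497–513, 1976.

[20] D. E. Ward. Characterizations of strict local minima and necessary conditions for weak sharp minima. *Journal of Optimization Theory and Applications*, 80(3):551–571, 1994.

[21] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
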